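\documentclass[12pt]{article}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{A Short Proof of the Minimax Rate for Pairwise Interactions in Attention-Style Models}
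\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Zucker, Wang, Lu and Seroussi on attention-style models: an interaction $\phi(x^\top Ay)$ with a $\beta$-H\"older activation and a $d\times d$ matrix of rank at most $r$ is learned from $M$ samples at the minimax rate $M^{-\frac{2\beta}{2\beta+1}}$, up to logarithms, when $rd\le (M/\log M)^{\frac1{2\beta+1}}$. The upper bound follows from one exponential moment and one deterministic net. The lower bound follows from a counting argument that uses no regularity of the token density. Both bounds hold at finite sample size, and the logarithmic factor is smaller than in the original theorem.
\end{abstract}

\section{Introduction}
An attention layer scores each pair of tokens with a bilinear form, applies a nonlinearity, and aggregates the results. Since its output does not reveal the individual terms, recovering the pairwise interaction from data is an inverse problem in $2d$ variables.

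\citet{ZWLS} modeled the layer as an interacting particle system (IPS) and showed that this problem has the minimax rate of one-dimensional regression. Their upper bound (Theorem~3.1 there) truncates the responses and splits the error into three terms. It then calls on a uniform deviation inequality and VC-type covering bounds from \citet{GKKW}, and on a truncation lemma. Their lower bound (Theorem~4.4 there) first studies the density of the score $x^\top Ay$ by the coarea formula and stationary phase. It then projects the estimator to one dimension, packs intervals into a level set of that density, and applies the Varshamov--Gilbert bound and Fano's method.

In this paper, we prove both theorems without any of these steps. Our contributions are as follows.
\begin{itemize}[leftmargin=8mm]
\item We derive the upper bound from a direct computation of the Laplace transform of the excess loss (Theorem~\ref{thm:upper}). The power of $\log M$ drops from $\frac{2\beta}{2\beta+1}+4\max(2\beta,1)$ to $\frac{2\beta}{2\beta+1}$.
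\item We derive the lower bound by placing bumps on a uniform grid and discarding those that carry too much mass (Theorem~\ref{thm:lower}). The argument applies to arbitrary estimators and to any token law whose pairs have densities.
\end{itemize}

Three points in the original statements cannot be taken literally. Conditional independence of the tokens must include equality of the conditional laws. The derivative constraint on the estimator must be relaxed. The constant in the lower bound must be allowed to depend on the law of the score, as it does in the original proof. Appendix~\ref{app:examples} gives a counterexample to each literal reading. The sequel by \citet{ZLS} also adopts all three conventions.

\subsection{Related works}
\textbf{Inference in attention models and IPS.}
The model and the rate are due to \citet{ZWLS}. \citet{ZLS} extend them to several heads with value matrices, with an upper bound up to logarithms and a lower bound for score densities bounded below on an interval. \citet{WSL} treat radial kernels. The coercivity inequality, Lemma~\ref{lem:coercivity} below, and its proof come from this line of work, which goes back to \citet{LZTM}.

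\textbf{Fast rates from exponential moments.}
Controlling an empirical risk minimizer by a one-sided exponential moment is a known method; see \citet{Barron}, \citet{Zhang} and \citet{vEGMRW}. Our inequality \eqref{eq:laplace} is an instance of the $(\eta,c)$-central condition of \citet{WMAZ}. \citet{SH} proves an oracle inequality of the same shape as Lemma~\ref{lem:oracle} for Gaussian regression. We prove from scratch the version we need.

\textbf{Nonparametric lower bounds.}
We test one bump at a time, which is the method of \citet{Assouad}; see also \citet{Tsybakov}. \citet{WSL} mention it as an alternative to Fano's method. What we add is the selection of the bumps in Lemma~\ref{lem:bumps}, which makes an analysis of the score density unnecessary.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\op$ for the operator norm, $\|\cdot\|_\infty$ for the supremum norm and $\mathrm{Leb}$ for Lebesgue measure. The norm and inner product of $L^2_\rho$ are $\|\cdot\|_\rho$ and $\langle\cdot,\cdot\rangle_\rho$. For $\beta>0$ we put $q=\lfloor\beta\rfloor$ and $s=\max(q,1)$.

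\section{Problem formulation}
\paragraph{Model setup and learning task.}
The input $X=(X_1,\dots,X_N)$ consists of $N\ge2$ tokens in $\calC_d=[0,1]^d/\sqrt d$, so $\|X_i\|\le1$. The output is
\begin{equation}\label{eq:model}
Y=R_{g_\star}[X]+\eta\in\R^N,\qquad R_g[X]_i:=\frac1{N-1}\sum_{j\ne i}g(X_i,X_j).
\end{equation}
The function $g_\star$ is to be estimated from $M$ independent copies $(X^m,Y^m)$ of $(X,Y)$. The error is measured in $L^2_\rho$, for the following measure.

\begin{definition}[Exploration measure]
The probability measure $\rho$ on $\calC_d\times\calC_d$ is the average of the laws of $(X_i,X_j)$ over the $N(N-1)$ pairs $i\ne j$.
\end{definition}

By Jensen's inequality, whatever the law of $X$,
\begin{equation}\label{eq:jensen}
\frac1N\E\|R_g[X]\|^2\le\|g\|_\rho^2 .
\end{equation}

\subsection{Assumptions on the data distribution}
\begin{assumption}[Data distribution]\leavevmode
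\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For distinct $i,j,j'$, the tokens $X_j$ and $X_{j'}$ are conditionally i.i.d.\ given some $\sigma$-algebra $\mathcal X_i\supseteq\sigma(X_i)$.
\item\label{A2} Each pair $(X_i,X_j)$ with $i\ne j$ has a Lebesgue density.
\end{enumerate}
\end{assumption}

Condition \ref{A1} stands for the exchangeability and conditional independence assumed by \citet{ZWLS}. It follows from these two when $\mathcal X_i=\sigma(X_i)$, which is the case their proof treats. Condition \ref{A2} is their density assumption without continuity.

\begin{assumption}[Noise distribution]
The vector $\eta$ has mean zero and is independent of $X$.
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} For some $\sigma>0$, $\E e^{t\eta_i}\le e^{\sigma^2t^2/2}$ for all $i$ and all $t\in\R$.
\item\label{B2} The noise has a density $p_\eta$ with $\int p_\eta(u)\log\frac{p_\eta(u)}{p_\eta(u+z)}\,du\le c_\eta\|z\|^2$ for all $z\in\R^N$.
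\end{enumerate}
\end{assumption}

For centered noise, \ref{B1} is equivalent to the original condition that $\E e^{c\eta_i^2}<\infty$ for some $c>0$ \citep[Proposition~2.5.2]{Vershynin}. It implies $\E\eta_i^2\le\sigma^2$. The coordinates of $\eta$ may be dependent.

\subsection{Function classes}
Write $g_{\phi,A}(x,y)=\phi(x^\top Ay)$. Fix $\beta,L,B_\phi,\bar a>0$ and $2\le r\le d$.

\begin{definition}[Target class]
Let $\calC^\beta(L,\bar a)$ consist of the $q$ times differentiable functions on $[-\bar a,\bar a]$ with $|\phi^{(q)}(u)-\phi^{(q)}(v)|\le L|u-v|^{\beta-q}$ for all $u\neq v$. Let $\calA_d(r,\bar a)$ consist of the $d\times d$ matrices with $2\le\operatorname{rank}A\le r$ and $\|A\|_\op\le\bar a$. Set
\[
\calG_r^\beta=\{g_{\phi,A}:\ \phi\in\calC^\beta(L,\bar a),\ \|\phi\|_\infty\le B_\phi,\ A\in\calA_d(r,\bar a)\}.
\]
\end{definition}

\begin{definition}[Estimator class]
Divide $[-\bar a,\bar a]$ into $K$ equal cells. Let $\Phi_K^s$ be the space of continuous functions that are polynomials of degree at most $s$ on each cell; its dimension is $sK+1$. For $B\ge B_\phi$, set
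\[
\calG_{r,K}^s(B)=\{g_{\phi,A}:\ \phi\in\Phi_K^s,\ \|\phi\|_\infty\le B,\ A\in\calA_d(r,\bar a)\}.
\]
\end{definition}

Continuity is implicit in \citet{ZWLS}, where the estimator class is placed inside $\calG_r^\beta$ and treated as Lipschitz. It is explicit in \citet{ZLS}. The original class is the subset of $\calG_{r,K}^s(B_\phi)$ on which $\|\phi\|_\infty+\|\phi'\|_\infty\le B_\phi$. We allow arbitrary subsets.

\section{Upper bound}
For a class $\calF$, let $\widehat g_M$ be a measurable least squares estimator,
\begin{equation}\label{eq:erm}
\widehat g_M\in\argmin_{g\in\calF}\calE_M(g),\qquad
\calE_M(g):=\frac1{MN}\sum_{m=1}^M\|Y^m-R_g[X^m]\|^2 .
\end{equation}
If the minimum is not attained, one may minimize up to $1/M$, which adds $4(N-1)/M$ to the bounds below. The results of this section are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Suppose \ref{A1} and \ref{B1} hold. Let $B\ge B_\phi$ and $V=\sigma^2+B^2$.
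\begin{enumerate}[label=\textup{(\roman*)},leftmargin=8mm]
\item For all $M,K\ge1$, every nonempty $\calF\subseteq\calG_{r,K}^s(B)$ and every $g_\star\in\calG_r^\beta$,
\[
\E\|\widehat g_M-g_\star\|_\rho^2\le 4N\inf_{g\in\calF}\|g-g_\star\|_\rho^2+20NV\,\frac{(sK+1+2rd)\log(9s^2KM)}{M}.
\]
\item Let $M\ge3$ and suppose $\max(rd,s)\le T:=(M/\log M)^{\frac1{2\beta+1}}$. For $K=\lceil T/s\rceil$ and $\calF=\calG_{r,K}^s(B)$,
\[
\sup_{g_\star\in\calG_r^\beta}\E\|\widehat g_M-g_\star\|_\rho^2\le N\Big[\frac{16L^2(2s\bar a)^{2\beta}}{(s!)^2}+600V\Big]\Big(\frac{\log M}{M}\Big)^{\frac{2\beta}{2\beta+1}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The original theorem bounds a limit superior and allows an additional factor $(\log M)^{4\max(2\beta,1)}$. With that normalization, the limit in (ii) is zero. The original proof takes $K$ of order $T/(\log M)^4$; for that choice, (i) and Lemma~\ref{lem:interp} give the original power of the logarithm.
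\end{remark}

The proof rests on three lemmas. The first reverses \eqref{eq:jensen}, and it is the only place where \ref{A1} enters.

\begin{lemma}[Coercivity]\label{lem:coercivity}
Under \ref{A1}, every bounded measurable $g$ satisfies $\|g\|_\rho^2\le\frac{N-1}N\E\|R_g[X]\|^2$.
\end{lemma}

The second contains the statistical argument. The excess loss is linear in the noise, so its Laplace transform can be bounded directly and nothing has to be truncated. Averaging does not increase the supremum norm, so the nonlocal operator needs no separate treatment.

\begin{lemma}[Oracle inequality]\label{lem:oracle}
Suppose \ref{A1} and \ref{B1} hold. Let $g_\star$, the members of $\calF$ and the members of a finite set $\calN$ be measurable functions bounded by $B$, and put $V=\sigma^2+B^2$. If every $g\in\calF$ is within $B/M$ of $\calN$ in the supremum norm, then
\[
\E\|\widehat g_M-g_\star\|_\rho^2\le(N-1)\Big[4\inf_{g\in\calF}\|g-g_\star\|_\rho^2+\frac{V(16\log|\calN|+24)}M\Big].
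\]
\end{lemma}

The third bounds the bias. Let $\Pi_K\phi\in\Phi_K^s$ interpolate $\phi$ at $s+1$ equally spaced nodes in each cell, endpoints included.

\begin{lemma}[Interpolation]\label{lem:interp}
For $\phi\in\calC^\beta(L,\bar a)$,
\[
\|\phi-\Pi_K\phi\|_\infty\le\epsilon_K:=\frac L{s!}\Big(\frac{2\bar a}K\Big)^{\beta},
\]
and $\|(\phi-\Pi_K\phi)'\|_\infty\le L(2\bar a/K)^{\beta-1}$ if $q\ge1$. If $\|\phi\|_\infty\le B$, then $\widetilde\phi:=\frac B{B+\epsilon_K}\Pi_K\phi$ satisfies $\|\widetilde\phi\|_\infty\le B$ and $\|\widetilde\phi-\phi\|_\infty\le2\epsilon_K$.
\end{lemma}

\section{Lower bound}
Fix $A\in\calA_d(r,\bar a)$ and let $\mu$ be the law of the score $x^\top Ay$ under $\rho$. If $S\subset\R$ is a null set, then so is $\{x:x^\top Ay\in S\}$ for every $y$ outside the null set $\ker A$. By Fubini's theorem and \ref{A2}, $\mu$ is absolutely continuous. Hence there is $\ell>0$ such that, for Borel sets $S$,
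\begin{equation}\label{eq:spread}
\mathrm{Leb}(S)\le\ell\quad\Longrightarrow\quad\mu(S)\le\tfrac12 .
\end{equation}
We use nothing else about the tokens.

Fix a smooth $\psi:\R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. The number $\kappa=\max(2\|\psi^{(q)}\|_\infty,\|\psi^{(q+1)}\|_\infty)$ depends only on $\beta$. The next lemma finds bumps that are individually hard to detect and together carry a fixed mass. It is proved in Appendix~\ref{app:lower}, along with the theorem.

\begin{lemma}[Light bumps]\label{lem:bumps}
Let $h>0$. For $k\in\mathbb Z$ put $\psi_k(u)=\psi(u/h-k)$ and $w_k=\int\psi_k^2\,d\mu$. There is a finite set $J\subset\mathbb Z$ such that the functions $\psi_k$, $k\in J$, have disjoint supports, and
\[
0<w_k\le\frac{2h}\ell\quad(k\in J),\qquad\sum_{k\in J}w_k\ge\frac14 .
\]
\end{lemma}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
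Suppose \ref{A2} and \ref{B2} hold. For every $M\ge1$ and every estimator $\widehat g$ with values in $L^2_\rho$,
\[
\sup_{g_\star\in\calG_r^\beta}\E\|\widehat g-g_\star\|_\rho^2\ge\min\Big\{\frac{B_\phi^2}8,\ c_0(NM)^{-\frac{2\beta}{2\beta+1}}\Big\},
\]
where $c_0=\frac18(L/\kappa)^{\frac2{2\beta+1}}\big(\ell/(16c_\eta)\big)^{\frac{2\beta}{2\beta+1}}$. In particular,
\[
\liminf_{M\to\infty}\ \inf_{\widehat g}\sup_{g_\star\in\calG_r^\beta}M^{\frac{2\beta}{2\beta+1}}\E\|\widehat g-g_\star\|_\rho^2\ge c_0N^{-\frac{2\beta}{2\beta+1}} .
\]
\end{theorem}

\begin{remark}
The constant $c_0$ does not depend on $M$, and $d,r,N$ can affect it only through the score law $\mu$. The original constant has the same dependence, since it is built from the maximum $a_0$ and a level set of the density of $\mu$. When that density is bounded by $a_0$, we may take $\ell=1/(2a_0)$. All our hypotheses share the matrix $A$, so the bound also holds when $A$ is known, which is Theorem~4.3 of \citet{ZWLS}.
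\end{remark}

\section{Conclusions}
The minimax rate depends on the attention model through a few simple facts. The forward operator is bounded and coercive. The estimator class is a Lipschitz image of a bounded set of dimension $sK+1+2rd$. The score law gives small mass to sets of small length. The same lemmas remove the logarithm for a discretized estimator when $d$ is fixed (Corollary~\ref{cor:nolog}). We do not address the gap between the two bounds in their dependence on $N$.

\begin{thebibliography}{99}
\bibitem[Assouad(1983)]{Assouad} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296:1021--1024, 1983.
\bibitem[Barron(1991)]{Barron} A.~R. Barron. Complexity regularization with application to artificial neural networks. In \emph{Nonparametric Functional Estimation and Related Topics}, pages 561--576. Kluwer, 1991.
\bibitem[DeVore and Lorentz(1993)]{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
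\bibitem[Gy\"orfi et~al.(2002)]{GKKW} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem[Kolmogorov and Tikhomirov(1959)]{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.
\bibitem[Lu et~al.(2019)]{LZTM} F.~Lu, M.~Zhong, S.~Tang, and M.~Maggioni. Nonparametric inference of interaction laws in systems of agents from trajectory data. \emph{Proc. Natl. Acad. Sci. USA}, 116:14424--14433, 2019.
\bibitem[Schmidt-Hieber(2020)]{SH} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48:1875--1897, 2020.
\bibitem[Tsybakov(2009)]{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[van Erven et~al.(2015)]{vEGMRW} T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid, and R.~C. Williamson. Fast rates in statistical and online learning. \emph{J. Mach. Learn. Res.}, 16:1793--1861, 2015.
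\bibitem[Vershynin(2018)]{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wang et~al.(2023)]{WSL} X.~Wang, I.~Seroussi, and F.~Lu. Optimal minimax rate of learning nonlocal interaction kernels. arXiv:2311.16852, 2023.
\bibitem[Wu et~al.(2023)]{WMAZ} X.~Wu, J.~H. Manton, U.~Aickelin, and J.~Zhu. Fast rate information-theoretic bounds on generalization errors. arXiv:2303.14658, 2023.
\bibitem[Zhang(2006)]{Zhang} T.~Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inform. Theory}, 52:1307--1321, 2006.
\bibitem[Zucker et~al.(2025)]{ZWLS} S.~Zucker, X.~Wang, F.~Lu, and I.~Seroussi. Minimax rates for learning pairwise interactions in attention-style models. arXiv:2510.11789, 2025.
\bibitem[Zucker et~al.(2026)]{ZLS} S.~Zucker, F.~Lu, and I.~Seroussi. Statistical limits in learning multi-head attention interactions. arXiv:2612.02751, 2026.
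\end{thebibliography}

\appendix

\section{Appendix: upper bound proofs}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:coercivity}]
Write $g_{ij}=g(X_i,X_j)$. For distinct $i,j,j'$, \ref{A1} gives $\E[g_{ij}g_{ij'}]=\E\big[\E[g_{ij}\mid\mathcal X_i]^2\big]\ge0$. Expanding the square and dropping these terms,
\[
\E\|R_g[X]\|^2\ge\frac1{(N-1)^2}\sum_{i}\sum_{j\ne i}\E g_{ij}^2=\frac N{N-1}\|g\|_\rho^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
For a fixed $g$ bounded by $B$, put $f_i=R_{g-g_\star}[X]_i\in[-2B,2B]$ and
\[
Z_g=\frac1N\sum_{i=1}^N(f_i^2-2\eta_if_i),\qquad D(g)=\E Z_g=\frac1N\sum_{i=1}^N\E f_i^2 .
\]
Then $D_M(g):=\calE_M(g)-\calE_M(g_\star)$ is the average of $M$ independent copies of $Z_g$.

\smallskip\noindent\textbf{Step 1: One exponential moment.}
Let $\lambda=1/(4V)$, so that $2\lambda\sigma^2\le\frac12$ and $\lambda f_i^2\le1$. We use the convexity of the exponential, then \ref{B1} conditionally on $X$, and then $e^{-t/2}\le1-t/4$ for $t\in[0,1]$:
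\begin{equation}\label{eq:laplace}
\begin{aligned}
\E e^{-\lambda Z_g}&\le\frac1N\sum_i\E e^{-\lambda f_i^2+2\lambda\eta_if_i}\le\frac1N\sum_i\E e^{-\lambda f_i^2/2}\\
&\le1-\frac{\lambda D(g)}4\le e^{-\lambda D(g)/4}.
\end{aligned}
\end{equation}
By independence of the samples, $H(g):=D(g)-4D_M(g)$ satisfies $\E e^{MH(g)/(16V)}\le1$. Jensen's inequality now gives
\[
\E\max_{g\in\calN}H(g)\le\frac{16V}M\log\sum_{g\in\calN}\E e^{MH(g)/(16V)}\le\frac{16V\log|\calN|}M .
\]

\smallskip\noindent\textbf{Step 2: From the net to the estimator.}
Moving $g\in\calF$ to a nearest point of $\calN$ changes each $f_i$ by at most $B/M$, and each $f_i^2$ by at most $4B^2/M$. It therefore changes $H(g)$ by at most $(20B+8\bar\eta)B/M$, where $\bar\eta=\frac1{MN}\sum_{m,i}|\eta_i^m|$. Since $\E\bar\eta\le\sigma$ and $20B^2+8\sigma B\le24V$,
\[
\E H(\widehat g_M)\le\frac{V(16\log|\calN|+24)}M .
\]
For each $g\in\calF$, \eqref{eq:erm} and \eqref{eq:jensen} give $\E D_M(\widehat g_M)\le\E D_M(g)=D(g)\le\|g-g_\star\|_\rho^2$. Finally, by Lemma~\ref{lem:coercivity},
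\[
\|\widehat g_M-g_\star\|_\rho^2\le(N-1)D(\widehat g_M)=(N-1)\big[4D_M(\widehat g_M)+H(\widehat g_M)\big].
\]
Taking expectations proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Work on one cell, of length $h=2\bar a/K$, and put $e=\phi-\Pi_K\phi$. If $q=0$, each value of $\Pi_K\phi$ is a convex combination of the two endpoint values of $\phi$, so $|e|\le Lh^\beta$.

If $q\ge1$, then $s=q$. Since $e$ has $s+1$ zeros, Rolle's theorem gives $s$ zeros of $e'$ and one zero of $e^{(s)}$. As $e^{(s)}$ differs from $\phi^{(s)}$ by a constant, $|e^{(s)}|\le Lh^{\beta-s}$. By the Lagrange interpolation remainder, a $k$ times differentiable function $F$ with $k$ zeros in the cell satisfies $|F|\le h^k\|F^{(k)}\|_\infty/k!$. Apply this to $e$ with $k=s$ and to $e'$ with $k=s-1$.

For the last claim, $\|\Pi_K\phi\|_\infty\le B+\epsilon_K$. Hence $\|\widetilde\phi\|_\infty\le B$ and $\|\widetilde\phi-\Pi_K\phi\|_\infty\le\epsilon_K$.
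\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: One net for all the parameters.}
By the singular value decomposition, each $A\in\calA_d(r,\bar a)$ equals $\bar aQW^\top$ with $Q,W\in\R^{d\times r}$ of operator norm at most $1$. So every member of $\calF$ comes from a point $(\phi,Q,W)$ in the unit ball of the norm
\[
\max\{\|\phi\|_\infty/B,\ \|Q\|_\op,\ \|W\|_\op\}
\]
on $\Phi_K^s\times\R^{d\times r}\times\R^{d\times r}$, a space of dimension $n=sK+1+2rd$. For $\delta\le1$, a maximal $\delta$-separated subset of this ball is a $\delta$-net. By comparing volumes, it has at most $(3/\delta)^n$ points.

Markov's inequality states that a polynomial $p$ of degree at most $s$ on an interval of length $h$ satisfies $\|p'\|_\infty\le2s^2\|p\|_\infty/h$ \citep[Chapter~4]{DL}. Thus each $\phi$ in the ball is Lipschitz with constant $s^2KB/\bar a$. Two points of the ball at distance at most $\delta$ give scores that differ by at most $2\bar a\delta$. Their interactions then differ by at most $B\delta+2s^2KB\delta\le3s^2KB\delta$.

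Taking $\delta=1/(3s^2KM)$ yields a set $\calN$ as in Lemma~\ref{lem:oracle}, with $\log|\calN|\le n\log(9s^2KM)$. Since $24\le4n\log9$, part (i) follows.

\smallskip\noindent\textbf{Step 2: Choice of $K$.}
Let $g_\star=g_{\phi_\star,A_\star}$. By Lemma~\ref{lem:interp}, $g_{\widetilde\phi_\star,A_\star}$ lies in $\calG_{r,K}^s(B)$, and the first term in (i) is at most
\[
16N\epsilon_K^2\le\frac{16NL^2(2s\bar a)^{2\beta}}{(s!)^2}\,T^{-2\beta}.
\]
Moreover $sK\le2T$, so $n\le5T$ and $9s^2KM\le18M^3\le M^6$. The second term is therefore at most $600NVT(\log M)/M=600NVT^{-2\beta}$. This proves (ii).
\end{proof}

\begin{remark}[Keeping a derivative constraint]
Step~2 applies to any subclass that contains $g_{\Pi_K\phi_\star,A_\star}$. Let $q\ge1$. Lemma~\ref{lem:interp} with $K=1$ and Markov's inequality bound $\|\phi_\star'\|_\infty$ uniformly over the target class. The lemma then bounds $\|\Pi_K\phi_\star\|_\infty+\|(\Pi_K\phi_\star)'\|_\infty$ uniformly in $K$ and $\phi_\star$. Hence (ii) remains true under the constraint $\|\phi\|_\infty+\|\phi'\|_\infty\le B$ once $B$ is large enough in terms of $\beta,L,B_\phi,\bar a$. If $\beta>1$ and the constraint is kept with $B=B_\phi$, the bound in (ii) holds for large $M$ at each target with $\|\phi_\star\|_\infty+\|\phi_\star'\|_\infty<B_\phi$.
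\end{remark}

\section{Appendix: lower bound proofs}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:bumps}]
At most two of the $\psi_k$ are nonzero at any point, so $\sum_kw_k\le2$. Call $k$ heavy if $w_k>2h/\ell$, and light otherwise. There are at most $\ell/h$ heavy indices.

The cells $I_k=[(k-\frac12)h,(k+\frac12)h)$ partition $\R$. The heavy cells have total length at most $\ell$, so by \eqref{eq:spread} the light cells have total mass at least $\frac12$. Since $w_k\ge\mu(I_k)$, either the even or the odd light indices have $\sum w_k\ge\frac14$. Let $J$ consist of the light indices of that parity with $w_k>0$. It is finite because $\mu$ has bounded support, and bumps of equal parity have disjoint supports.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define $h$ and $\tau$ by
\[
h^{2\beta+1}=\frac{\kappa^2\ell}{16c_\eta L^2NM},\qquad\tau=\min\{B_\phi,\ Lh^\beta/\kappa\}.
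\]
The claimed lower bound equals $\tau^2/8$.

\smallskip\noindent\textbf{Step 1: The hypotheses.}
Take $J$ from Lemma~\ref{lem:bumps}. For $\omega\in\{-1,1\}^J$ put $\phi_\omega=\tau\sum_{k\in J}\omega_k\psi_k$ and $g_\omega=g_{\phi_\omega,A}$. The supports are disjoint, so $\|\phi_\omega\|_\infty\le B_\phi$ and
\[
|\phi_\omega^{(q)}(u)-\phi_\omega^{(q)}(v)|\le\frac{\kappa\tau}{h^{q}}\min\Big\{1,\frac{|u-v|}h\Big\}\le\frac{\kappa\tau}{h^{\beta}}|u-v|^{\beta-q}\le L|u-v|^{\beta-q}.
\]
Thus $g_\omega\in\calG_r^\beta$. The functions $e_k=g_{\psi_k,A}$, $k\in J$, are orthogonal in $L^2_\rho$, with $\|e_k\|_\rho^2=w_k$. Set $\widehat\omega_k=\langle\widehat g,e_k\rangle_\rho/(\tau w_k)$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|\widehat g-g_\omega\|_\rho^2\ge\tau^2\sum_{k\in J}w_k(\widehat\omega_k-\omega_k)^2 .
\end{equation}

\smallskip\noindent\textbf{Step 2: No sign can be estimated.}
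Let $\PP_\omega$ be the law of the data under $g_\omega$, and let $\omega'$ be $\omega$ with its $k$-th sign flipped. Conditioning on the tokens and using \ref{B2} and \eqref{eq:jensen},
\[
\KL(\PP_\omega,\PP_{\omega'})\le c_\eta M\,\E\|R_{2\tau e_k}[X]\|^2\le4c_\eta NM\tau^2w_k\le\frac{8c_\eta NM\tau^2h}\ell\le\frac12 .
\]
Pinsker's inequality bounds the total variation distance by $\sqrt{\KL/2}\le\frac12$, so $\int\min(d\PP_\omega,d\PP_{\omega'})\ge\frac12$. Since $(t-1)^2+(t+1)^2\ge2$ for every real $t$,
\[
\E_\omega(\widehat\omega_k-\omega_k)^2+\E_{\omega'}(\widehat\omega_k-\omega'_k)^2\ge2\int\min(d\PP_\omega,d\PP_{\omega'})\ge1 .
\]
The average of $\E_\omega(\widehat\omega_k-\omega_k)^2$ over $\omega$ is therefore at least $\frac12$, for each $k\in J$. By \eqref{eq:bessel}, the average of $\E_\omega\|\widehat g-g_\omega\|_\rho^2$ is at least $\frac{\tau^2}2\sum_{k\in J}w_k\ge\tau^2/8$.
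\end{proof}

\section{Appendix: complements}
Nothing in this appendix is used in the proofs above.

\subsection{Removing the logarithm}
Remark~3.2 of \citet{ZWLS} leaves open the logarithmic gap between the two bounds. For fixed $d$ it closes when Lemma~\ref{lem:oracle} is applied to a smaller, finite class. We build this class by a coding argument in the manner of \citet{KT}. Below, $C_\beta$ denotes constants that depend only on $\beta$.

\begin{corollary}\label{cor:nolog}
Suppose \ref{A1} and \ref{B1} hold, fix $d,r,N$, and let $V=\sigma^2+B_\phi^2$. For suitable $K$ and finite $\calF\subset\calG_{r,K}^s(B_\phi)$, both depending on $M$, the estimator \eqref{eq:erm} satisfies
\[
\limsup_{M\to\infty}\sup_{g_\star\in\calG_r^\beta}M^{\frac{2\beta}{2\beta+1}}\E\|\widehat g_M-g_\star\|_\rho^2\le C_\beta NL^{\frac2{2\beta+1}}(V\bar a)^{\frac{2\beta}{2\beta+1}} .
\]
\end{corollary}

\begin{proof}
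Take $K=\lceil(L^2\bar a^{2\beta}M/V)^{\frac1{2\beta+1}}\rceil$. The interpolation nodes $u_0,\dots,u_{sK}$ have spacing $t=2\bar a/(sK)$. Put $\epsilon=Lt^\beta$, and assign to each target activation $\phi$ the code $(\lfloor\phi(u_k)/\epsilon\rfloor)_{k}$.

By the mean value theorem, a difference of order $q+1$ of $\phi$ along the nodes equals $t^q(\phi^{(q)}(\xi+t)-\phi^{(q)}(\xi))$ for some $\xi$, so its size is at most $\epsilon$. The corresponding difference of the code is an integer of size at most $1+2^{q+1}$. These differences and the first $q+1$ entries determine the code. Hence there are at most $(2B_\phi/\epsilon+2)^{q+1}(2^{q+2}+3)^{sK}$ codes.

Activations with the same code differ by at most $\epsilon$ at the nodes, so their interpolants differ by at most $C_\beta\epsilon$. Choose one $\phi$ for each code. By Lemma~\ref{lem:interp}, the resulting functions $\widetilde\phi$ approximate every target activation within $C_\beta\epsilon$.

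Form $\calF$ by pairing these functions with a maximal $\bar a/(KM)$-separated subset of $\calA_d(r,\bar a)$ in the operator norm, which has at most $(3KM)^{d^2}$ elements. Then $\log|\calF|\le C_\beta K+O(\log M)$, and every target is uniformly within $C_\beta\epsilon+s^2B_\phi/M$ of $\calF$. Lemma~\ref{lem:oracle} with $\calN=\calF$ bounds the risk by
\[
C_\beta N\big[L^2(\bar a/K)^{2\beta}+VK/M\big]+O\big((\log M)/M\big).
\]
Substituting the value of $K$ finishes the proof.
\end{proof}

\subsection{Why the three conventions are needed}\label{app:examples}

\paragraph{Equal conditional laws.}
Conditional independence given some $\mathcal X_i\supseteq\sigma(X_i)$ always holds, since one may take $\mathcal X_i=\sigma(X)$. Exchangeability and continuous pair densities alone do not make $g_\star$ identifiable. Let $N=d=3$ and let $c$ be the center of $\calC_3$. Put $X_i=c+Z_i-\frac13(Z_1+Z_2+Z_3)$, where the $Z_i$ are i.i.d.\ with a smooth density supported near $0$. These tokens are exchangeable and have smooth pair densities. Take an antisymmetric $A\in\calA_3(2,\bar a)$ with $Ac=0$. Then
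\[
\sum_{j\ne i}X_i^\top AX_j=X_i^\top A(3c-X_i)=0 .
\]
For small $\gamma>0$, the targets $\gamma\,x^\top Ay$ and $0$ differ in $L^2_\rho$ and generate the same data.

\paragraph{The derivative constraint.}
Let $\calF_0$ consist of all $g_{\phi,A}$ with $\|A\|_\op\le\bar a$, $\phi$ Lipschitz and $\|\phi\|_\infty+\|\phi'\|_\infty\le B_\phi$. It contains the original estimator class for every $K$, and it is compact in the supremum norm by the Arzel\`a--Ascoli theorem. Fix $A_\star\in\calA_d(r,\bar a)$ and $(x_0,y_0)\in\operatorname{supp}\rho$, and put $u_0=x_0^\top A_\star y_0$. For small $\gamma>0$, the activation $\phi_\star(u)=B_\phi-\gamma(u-u_0)^2$ gives a target $g_\star\in\calG_r^\beta$.

Suppose $g_{\phi,A}\in\calF_0$ equals $g_\star$ $\rho$-almost everywhere. By continuity, $g_{\phi,A}(x_0,y_0)=B_\phi$, which forces $\phi\equiv B_\phi$. Then $x^\top A_\star y=u_0$ $\rho$-almost everywhere, contradicting \ref{A2}. So $g_\star$ has positive $L^2_\rho$ distance from $\calF_0$, and no estimator with values in $\calF_0$ is consistent for it.

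\paragraph{The constant in the lower bound.}
Take standard Gaussian noise and i.i.d.\ tokens with a continuous density, and multiply the tokens by $\delta\in(0,1)$. This has the effect of replacing $\bar a$ by $\delta^2\bar a$. By Corollary~\ref{cor:nolog}, the limit inferior in Theorem~\ref{thm:lower} is then at most $C\delta^{4\beta/(2\beta+1)}$, with $C$ independent of $d$ and $\delta$. The choice $\delta=1/d$ shows that no positive $c_0$ serves all dimensions and token laws at once.

\end{document}
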